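# Bridged Graph Sparse Sampling: Polynomial Planning in Continuous MDPs under Multi-Step Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing sampled states between decisions can make planning in a continuous Markov Decision Process (MDP) polynomial in the horizon. The guarantee for Graph Sparse Sampling (GSS) requires every one-step transition law to overlap a common proposal. This typically fails when the noise has lower dimension than the state, and the existing remedy, kernel smoothing, requires Hölder-continuous values. We prove that overlap after $m$ steps suffices, for any fixed $m$, provided that paths with a prescribed endpoint can be sampled. The one-step laws may be mutually singular, and the rewards need only be bounded and measurable. With $K$ actions, our planner is polynomial in the horizon $T$ and the inverse accuracy $1/\epsilon$, with degree $O(mK^{m-1}\log K)$. We also prove that degree $\Omega(K^{m-1})$ is necessary. When paths can be joined without anticipating the future, as in second-order and controllable linear systems, the cost falls to $\widetilde O(T^5/\epsilon^2)$ operations. This last case includes the original GSS setting.

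## 1 Introduction

A planner in a continuous MDP can inspect only finitely many states. Sparse Sampling [Kearns et al., 2002] arranges them in a tree, whose size is independent of the state dimension but exponential in the horizon.

Lev-Yehudi and Indelman [2026] replace the tree by shared layers of states. Their Theorem 1 propagates local backup errors through these layers. Its quantitative form, their Corollary 4.3, assumes that every one-step transition density is at most $D$ times a proposal density. For rewards bounded by one, it gives an $\epsilon$-optimal root action from $\widetilde O(D^2T^5/\epsilon^2)$ samples and $\widetilde O(KD^4T^9/\epsilon^4)$ operations.

Many physical simulators have no such density. If noise acts on velocities only, the next position is determined by the current state, so different states have mutually singular successor laws. GSS then smooths the transitions. Its guarantee in this case (their Corollaries 4.2 and 4.4) needs a Hölder bound on the Bellman targets, which a crash penalty violates. The overlap constant also deteriorates as the smoothing bias is reduced.

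After a few steps, however, noise often reaches every coordinate. Using this fact is not simply a matter of treating $m$ steps as one, because the controller reacts to the intermediate states. Its choices there depend on the values of their own successors, which lie outside the shared layer. Evaluating those successors recreates the tree.

We show that this tree can be cut at logarithmic depth. Suppose that the value function at the end of an $m$-step block is known up to an interval of width $e$. One weighted average over the shared layer then determines the value at the start of the block up to a width smaller by a fixed factor.

### 1.1 Main Contributions

**Algorithmic contribution.** Bridged GSS shares one layer of states every $m$ steps and connects other states to it by endpoint-conditioned paths. Its backup discounts each path according to the estimated regret of the actions along it.

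**Theoretical contribution.** We prove three results.

1. Under $m$-step overlap, all action-value estimates in the graph are simultaneously accurate, at a polynomial cost of degree $O(mK^{m-1}\log K)$ (Theorem 1 and Corollary 1). There is no smoothing bias and no continuity assumption on rewards or values. Proposition 1 verifies the hypothesis for low-rank simulators that satisfy an $m$-step rank condition.
2. Every planner needs degree $\Omega(K^{m-1})$, even with overlap constant $3$ (Theorem 2). The optimal degree is therefore $K^{m-1}$ up to a logarithmic factor.
3. Under a non-anticipating form of the hypothesis, $\widetilde O(T^5/\epsilon^2)$ operations suffice (Theorem 3). At $m=1$ this improves the GSS bounds to $\widetilde O(DT^5/\epsilon^2)$ samples and $\widetilde O(KD^2T^5/\epsilon^2)$ operations.

### 1.2 Related Work

**Tree-based planning with guarantees.** Multilevel Monte Carlo [Giles, 2008] evaluates repeatedly nested expectations at a constant multiplicative cost per level of nesting [Syed and Wang, 2023; Beck et al., 2025]. Our Proposition 3 is a version of this known principle. On its own, it leaves an exponential dependence on the horizon.

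**Graph-based planning and sample reuse.** Like GSS, the mesh methods of Rust [1997], Broadie and Glasserman [2004] and Belomestny et al. [2025] use one-step densities. Belomestny [2026a] simulates several decisions between stored grids. Under Lipschitz assumptions, he obtains a degree proportional to the smaller of the dimension and the effective horizon.

The closest technique is that of Belomestny [2026b], from which we take the idea of correcting a short recursion with a stored table. Rakhsha et al. [2022] use a related correction with an approximate model. In Belomestny's argument, the gain comes from total-variation continuity of the one-step laws or of their atomless parts. Our laws need have no such continuity, and our gain comes from a linear approximation to the maximum over policies.

**Degenerate noise.** The multi-step rank condition is classical for Markov chains [Meyn and Tweedie, 1993, Chapter 7]. Resampling intermediate states to connect particles across degenerate transitions appears in Lindsten et al. [2015], in a setting without control.

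## 2 Background

**Markov Decision Process.** States lie in standard Borel spaces, and the action set $\mathcal A$ has $K\ge2$ elements. The kernels $P_t(\cdot\mid s,a)$ can be simulated. The rewards are measurable, with $|r_t(s,a,s')|\le R_{\max}$. The horizon is $T$ and the terminal value is zero. A discount factor can be absorbed into the rewards without changing the root problem.

A root action $\hat a_0$ is *$\epsilon$-optimal* if $V_0^*(s_0)-Q_0^*(s_0,\hat a_0)\le\epsilon$. We assume $\epsilon\le R_{\max}T$ and write
$$X=4R_{\max}T^2/\epsilon .$$
For the upper bounds, we replace $r_t$ by $(r_t+R_{\max})/(2R_{\max}T)$. Values at time $t$ then lie in $[0,1-t/T]$. A loss of $2T/X$ in these units is a loss of $\epsilon$ in the original units.

**Blocks.** Fix $m\ge1$ and set
$$N=K^{m-1},\qquad n=\lceil T/m\rceil,\qquad t_b=\min\{bm,T\}.$$
Block $b$ runs from $t_b$ to $t_{b+1}$. For a bounded function $L$ of the state at time $t_{b+1}$, let $V_t[L]$ and $Q_t[L]$ be the optimal values within the block with terminal value $L$. Put $F_bL=Q_{t_b}[L]$.

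For $b\le n-2$, a *path from $x=(s,a)$* is a sequence $\omega=(y_0,a_0,\dots,y_{m-1},a_{m-1},y_m)$ with $(y_0,a_0)=x$. Let $\mu_b^x$ be its law when $a_1,\dots,a_{m-1}$ are independent and uniform. The *regret* of a path relative to $L$ is
$$g_L(\omega)=\sum_{i=1}^{m-1}\Big(V_{t_b+i}[L](y_i)-Q_{t_b+i}[L](y_i,a_i)\Big)\ge0. \tag{1}$$

**Estimators.** A *$(c,p)$-estimator* of a function $f$, with $c\ge1$, takes an argument $x$ and an accuracy $\varepsilon\in(0,1]$. It returns an estimate of $f(x)$ with root-mean-square error at most $\varepsilon$, at cost at most $c\varepsilon^{-p}$. Each random draw, and each exact evaluation at a leaf of the recursion, costs one unit.

## 3 Bridged Graph Sparse Sampling

### 3.1 Layered Graph Structure

**Definition 1 (Bridge).** A *$D$-bridge* for block $b$ consists of a proposal law $q_{b+1}$ that can be sampled, together with a randomized procedure. Given $x$ and a target $y$, the procedure returns a weight $w\ge0$ and, if $w>0$, a path $\omega$ from $x$ that ends at $y$. For every $x$, when the target is drawn from $q_{b+1}$, we require $0<\mathbb Ew<\infty$ and
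$$w\le D\,\mathbb Ew,\qquad
\left|\frac{\mathbb E[w\phi(\omega)]}{\mathbb Ew}-\int\phi\,d\mu_b^x\right|\le\frac1{32N} \tag{2}$$
for every measurable $\phi$ with values in $[0,1]$.

The basic example takes $w$ to be the density of $y_m$ relative to $q_{b+1}$, and draws $\omega$ conditionally on its endpoint. The error in (2) is then zero. For $m=1$ there are no intermediate states, and $w$ is the importance ratio of GSS.

**Forward pass.** Layer $0$ is the root. For $1\le b<n$, layer $b$ consists of $C$ independent states drawn from $q_b$.

**Backward pass.** Fix a correction depth $H\ge1$ and let
$$e_k=\Big(1-\frac1{4N}\Big)^k .$$
We define action-value approximations $Q_b^1,\dots,Q_b^H$ at time $t_b$, and from them
$$L_b^0=0,\qquad L_b^k(s)=\max\{0,\max_aQ_b^k(s,a)\},\qquad U_b=\max_{0\le k\le H}L_b^k. \tag{3}$$
Each node $y$ of layer $b$ stores an estimate $\hat\Delta_b^k(y)\in[0,e_k]$ of the residual $U_b(y)-L_b^k(y)$.

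In the last block, $Q_{n-1}^k=F_{n-1}0$ for all $k\ge1$. For $b\le n-2$, a *resampling draw* from $x$ calls the bridge once for each node of layer $b+1$. It then selects one of the paths with probability proportional to its weight. For $0\le k<H$, define
$$\hat{\mathcal C}_b^k(x)=\mathbb E\Big[\big(1-Ng_{L_{b+1}^k}(\omega)/e_k\big)^+\,\hat\Delta_{b+1}^k(y_m)\Big], \tag{4}$$
$$Q_b^{k+1}=F_bL_{b+1}^k+\hat{\mathcal C}_b^k-\frac{5e_k}{8N}. \tag{5}$$
The expectation in (4) is over one resampling draw, with all stored data fixed. The integrand is zero if every weight vanishes.

These functions are nested expectations. Each passage to the next block lowers $k$, so the nesting spans at most $H$ blocks. We estimate them with Proposition 3 below, as specified in Appendix A.4.

> **Algorithm 1: Bridged GSS**
>
> Input: depth $H$, width $C$, and an odd integer $n_0$. Set $\lambda=e_H/(64N)$.
>
> 1. Draw the layers.
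> 2. For $b=n-1,\dots,0$, process each node $y$ of layer $b$ with fresh randomness:
>    - For each $1\le k\le H$ and $a\in\mathcal A$, let $\hat Q_b^k(y,a)$ be the median of $n_0$ independent estimates of $Q_b^k(y,a)$ at accuracy $\lambda/2$.
>    - Form $\hat L_b^k(y)$ and $\hat U_b(y)$ from these medians as in (3).
>    - Store $\hat\Delta_b^k(y)=\min\{e_k,\hat U_b(y)-\hat L_b^k(y)\}$ for $0\le k<H$.
> 3. Return $\hat a_0\in\arg\max_a\hat Q_0^H(s_0,a)$.

### 3.2 Bridges for Low-Rank Generative Simulators

Consider a simulator $s'=f(s,a,\xi)$ with $s\in\mathbb R^{n_s}$. The noise vectors $\xi\in\mathbb R^{n_\xi}$ are independent and have a common Lebesgue density, and $n_\xi$ may be smaller than $n_s$. The process moves to an absorbing state $\partial$ when it leaves a compact set $\mathcal S_0$. Let $\Gamma(s,\mathbf a,\boldsymbol\xi)$ be the result of applying $f$ for $m$ steps, without absorption.

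**Proposition 1 (Rank condition).** Suppose that $f$ is continuously differentiable in $(s,\xi)$. Suppose also that, for every $s\in\mathcal S_0$ and $\mathbf a\in\mathcal A^m$, the Jacobian $\nabla_{\boldsymbol\xi}\Gamma$ has rank $n_s$ almost surely. Then there is a $D$-bridge, with $D<\infty$ independent of the horizon and the rewards. Each call requires solving at most one system of $n_s$ equations.

The proof is in Appendix A.1. The Lunar Lander equations used by Lev-Yehudi and Indelman [2026] satisfy the rank condition with $m=2$, since the Jacobian is block triangular with invertible diagonal blocks. A planar vehicle with constant nonzero speed and additive noise only in its heading satisfies it with $m=3$.

## 4 Theoretical Analysis

### 4.1 Settings and Assumptions

**Assumption 1 (Multi-step overlap).** The planner has a $D$-bridge for every block $b\le n-2$.

The following inequality is the main step. It holds in every MDP.

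**Proposition 2 (Interval contraction).** Let $b\le n-2$ and $e>0$, and let $L\le U\le L+e$ be bounded measurable functions. Define
$$\mathcal C(x)=\int\big(1-Ng_L(\omega)/e\big)^+\,(U-L)(y_m)\,d\mu_b^x(\omega). \tag{6}$$
Then, for every $x$,
$$-\frac e{2N}\le F_bU(x)-F_bL(x)-\mathcal C(x)\le e-\frac eN. \tag{7}$$

The proof is in Appendix A.2. Monotonicity alone locates $F_bU$ in an interval of width $e$, whereas (7) gives width $(1-1/(2N))e$. For fixed $L$, the correction is linear in $U-L$. Estimating it therefore needs only one accurately evaluated endpoint per path, which is what a bridge supplies.

**Proposition 3 (Estimation rules).** Let $p=2+\beta$ with $0<\beta\le1$.

(i) Suppose that $f_1,\dots,f_l$ have $(c,p)$-estimators, and that $\Phi$ is $\kappa$-Lipschitz in the maximum norm, with $\kappa\ge1$. Then $\Phi(f_1,\dots,f_l)$ has an $(l(\kappa\sqrt l)^pc,\,p)$-estimator. The $l$ estimates need not be independent.

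(ii) Suppose that $f$ takes values in $[0,1]$ and has a $(c,p)$-estimator. Let $Z$ be a random variable that can be drawn, and let $w(Z)\in[0,d]$ be a computable weight with mean one. Then $\mathbb E[w(Z)f(Z)]$ has a $(4608\,d\beta^{-2}c,\,p)$-estimator.

In both cases, the numbers and accuracies of the subcalls are deterministic. The proof is in Appendix A.3.

### 4.2 Graph Concentration Inequalities and Implications

**Theorem 1 (Graph concentration under multi-step overlap).** Let Assumption 1 hold. Fix $H\ge1$ and $\delta\in(0,1)$, and put $\Lambda=mH\log K+\log(DT/\delta)$. There are $n_0=O(\Lambda)$ and $C=O(DN^2\Lambda)$ such that, with probability at least $1-\delta$,
$$\big|\hat Q_b^H(y,a)-Q^*_{t_b}(y,a)\big|\le\alpha_b:=(n-b)\Big(1-\frac1{4N}\Big)^H \tag{8}$$
for every layer $b$, every node $y$ in it, and every action $a$. On this event,
$$V_0^*(s_0)-Q_0^*(s_0,\hat a_0)\le2\alpha_0 .$$
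Algorithm 1 makes at most $DTK^{O(mH)}\Lambda^2$ simulator calls and proposal draws. It uses at most $D^2TK^{O(mH)}\Lambda^3$ bridge calls and arithmetic operations. All implied constants are absolute.

The proof is in Appendix A.4.

**Corollary 1 (Polynomial sample complexity).** Under Assumption 1, Algorithm 1 with $H=\lceil4N\log X\rceil$ returns an $\epsilon$-optimal root action with probability at least $1-\delta$. Its sample count and operation count are at most
$$D\,X^{O(mK^{m-1}\log K)}\log^2\frac{2D}\delta
\qquad\text{and}\qquad
D^2X^{O(mK^{m-1}\log K)}\log^3\frac{2D}\delta,$$
respectively.

The proof is in Appendix A.5.

**Remark 1 (Comparison with GSS).** The one-step overlap hypothesis is the case $m=1$ of Assumption 1 with exact weights. For each fixed $m$ and $K$, Corollary 1 keeps the polynomial dependence on $T$, $1/\epsilon$ and $D$, and the degree does not depend on $D$. It applies to every simulator in Proposition 1, with arbitrary bounded measurable rewards.

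The growth of the degree with $K^{m-1}$ cannot be avoided.

**Theorem 2 (Lower bound).**  Let $N=K^{m-1}\ge32$ and $\epsilon\le R_{\max}T/8$. Consider the MDPs in which, for every block $b\le n-2$, starting state and fixed action sequence, the end state has density at most $3$ relative to a known proposal.

Give the planner the rewards and three oracles: a simulator at every state, these densities, and samples of a block path conditioned on its starting state, actions and endpoint. Suppose that it makes at most $\mathcal Q\ge1$ oracle calls, and returns an $\epsilon$-optimal root action with probability at least $3/4$ on every such MDP. Then
$$\mathcal Q\ge\frac1{18}\min\left\{3^{T/(2m)},\ \Big(\frac{R_{\max}T}{8\epsilon}\Big)^{N/64}\right\}. \tag{9}$$

The proof is in Appendix A.6. These oracles provide a $3$-bridge with zero error. Since $m\log K\le2\log N$ for $m\ge2$, the optimal degree lies between $\Omega(N)$ and $O(N\log N)$.

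A bridge may use its endpoint to choose every intermediate state. A much smaller degree is possible when paths can instead be joined one step at a time.

**Assumption 2 (Non-anticipating overlap).** For each $t<T$, we can sample a *label* $z\sim\nu_t$ and evaluate a map $\Psi_t(s,a,z)$ and a weight $w_t(s,a,z)\in[0,d]$. For every bounded measurable $\phi$,
$$\int\phi\,dP_t(\cdot\mid s,a)=\mathbb E_{z\sim\nu_t}\big[w_t(s,a,z)\,\phi(\Psi_t(s,a,z))\big].$$
For each block $b\le n-2$ and each fixed label sequence, iterating $\Psi_t$ gives at most $M$ different end states as the starting state and actions vary.

**Theorem 3 (Monte Carlo rate).** Under Assumption 2, there is a planner that returns an $\epsilon$-optimal root action with probability at least $1-\delta$. It uses
$$\widetilde O\Big(N^{3/2}d^m\,\frac{R_{\max}^2T^5}{\epsilon^2}\Big)\text{ labels}
\quad\text{and}\quad
\widetilde O\Big(MK^mN^3d^{2m}\,\frac{R_{\max}^2T^5}{\epsilon^2}\Big)\text{ operations}.$$
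Here $\widetilde O$ hides a factor $\big(2\log(XKMd/\delta)\big)^{O(m)}$.

The proof is in Appendix A.7.

**Remark 2 (Examples).** Assumption 2 holds in the following settings. In the last two, we assume that the indicated label always lies in a known set of finite volume, and take $\nu_t$ uniform on that set.

- *Full-rank transitions.* Take $\Psi_t(s,a,z)=z$, so that $m=M=1$ and $d=D$. This gives the improvement of the GSS bounds stated in Section 1.1.
- *Second-order systems.* Let the state be $(u,v)$, with $u'=u+\tau v$. Let $v'$ have any uniformly bounded, computable density depending on $(u,v,a)$. Use the label $z=u'+\tau v'$. After two steps the state is $(z_1,(z_2-z_1)/\tau)$, so $m=2$ and $M=1$.
- *Controllable linear systems.* Let $s'=As+u_t(a)+G\xi$, where $\xi$ has a bounded computable density and $(A,G)$ is controllable. Pole placement [Wonham, 1967] gives a matrix $E$ with $(A-GE)^m=0$ for some $m\le n_s$. The label $z=\xi+Es$ gives $s'=(A-GE)s+u_t(a)+Gz$, so $M\le K^m$.

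## 5 Conclusion

Shared states give polynomial planning even when transition laws overlap only after several steps. With general bridges, the optimal degree is $K^{m-1}$ up to a logarithmic factor. With non-anticipating overlap, singular transitions can be handled at the Monte Carlo rate.

**Limitations.** The action set is finite, and the proposals are fixed before planning. Bridge calls are counted as oracle calls and may be expensive to implement. The constants are large, and we report no experiments. When a good Hölder bound is available, smoothing can be cheaper than Corollary 1. Theorem 2 concerns the block-aligned access of Assumption 1, and does not show that any particular smooth simulator is hard.

**Future work.** The logarithmic gap between the upper and lower degrees remains open, as does the optimal power of $T$ in Theorem 3.

## References

- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 2025.
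- D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026a.
- D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026b.
- D. Belomestny, J. Schoenmakers and V. Zorina. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. *Journal of Complexity*, 88:101932, 2025.
- M. Broadie and P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *Journal of Computational Finance*, 7:35–72, 2004.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56:607–617, 2008.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.
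- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NIPS*, 2016.
- I. Lev-Yehudi and V. Indelman. Graph Sparse Sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.
- F. Lindsten, P. Bunch, S. S. Singh and T. B. Schön. Particle ancestor sampling for near-degenerate or intractable state transition models. arXiv preprint, 2015.
- S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
- A. Rakhsha, A. Wang, M. Ghavamzadeh and A. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
- J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65:487–516, 1997.
- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control*, 12:660–665, 1967.

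## A Proofs and Derivations

### A.1 Proof of Proposition 1

Let $\vartheta=1/(32N)$, and let $\varphi$ be the joint density of $\boldsymbol\xi$. Choose $\bar\varphi$ so that $\Pr(\varphi(\boldsymbol\xi)>\bar\varphi)\le\vartheta/2$.

Fix $\mathbf a$ and $\bar s\in\mathcal S_0$. The set of noise sequences at which the Jacobian has full rank is open and has probability one. Choose a compact subset of probability at least $1-\vartheta/2$.

By continuity, we can cover this subset by cubes $O_1,\dots,O_I$ of a fine grid, and choose a neighborhood $\mathcal U$ of $\bar s$, with the following property. For each cube there is a splitting of coordinates $\boldsymbol\xi=(u,v)$, with $u\in\mathbb R^{n_s}$, and an invertible matrix $G_i$ such that
$$\|\nabla_u\Gamma-G_i\|\le\tfrac12\sigma_{\min}(G_i)\quad\text{on }\mathcal U\times O_i .$$
Consequently, $u\mapsto\Gamma$ is injective on each slice of the cube, and
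$$|\det\nabla_u\Gamma|\ge(\sigma_{\min}(G_i)/2)^{n_s}.$$
Finitely many such neighborhoods cover $\mathcal S_0$. Assign each state to the first one containing it.

Let the proposal put mass $1/2$ on $\partial$, and spread mass $1/2$ uniformly over a ball $\mathbb B\supseteq\mathcal S_0$. Given $x$ and a target $y$, first draw the remaining actions uniformly.

- If $y=\partial$, simulate the block. Set $w=2$ if the path is absorbed, and $w=0$ otherwise.
- If $y\ne\partial$ and the starting state lies in $\mathcal S_0$, draw $i$ uniformly. Draw $v$ uniformly from the $v$-projection of $O_i$, whose volume we denote by $\ell_i$ (one if there are no $v$-coordinates). Solve $\Gamma=y$ for $u$ in the cube, and set
$$w=\frac{2I\ell_i\operatorname{Vol}(\mathbb B)\,\varphi(u,v)}{|\det\nabla_u\Gamma|}.$$
Use this weight if the solution exists, $\varphi(u,v)\le\bar\varphi$, and the path stays in $\mathcal S_0$.

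In all remaining cases, set $w=0$. A starting state outside $\mathcal S_0$ is absorbed immediately.

Change variables from $y$ to $u$. The normalized weighted law is the true path law conditioned on the following event: either the path is absorbed, or $\boldsymbol\xi\in\bigcup_iO_i$ and $\varphi(\boldsymbol\xi)\le\bar\varphi$. This event has probability $\mathbb Ew\ge1-\vartheta$, which gives the second inequality in (2). Only finitely many cubes occur, so $w$ is uniformly bounded. This gives the first inequality. ∎

### A.2 Proof of Proposition 2

Write $\Delta=(U-L)(y_m)\in[0,e]$, $g=g_L$ and $\psi=(1-Ng/e)^+$.

Let $\pi$ be any policy that starts with $x$, possibly randomized and history-dependent. Telescoping the Bellman equations shows that its expected return with terminal value $L$ is $F_bL(x)-\mathbb E_\pi g$. This is the performance-difference identity of Kakade and Langford [2002]. Hence
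$$F_bU(x)-F_bL(x)=\max_\pi\mathbb E_\pi[\Delta-g]. \tag{10}$$

**Upper bound.** The path law of $\pi$ has density at most $N$ relative to $\mu_b^x$, because each of the $m-1$ free actions contributes a factor of at most $K$ (as in Kearns et al. [1999]). Thus $\mathcal C(x)\ge\mathbb E_\pi[\psi\Delta]/N$, and
$$\mathbb E_\pi[\Delta-g]-\mathcal C(x)
\le\mathbb E_\pi\big[(1-\psi/N)\Delta-g\big]
\le\mathbb E_\pi\big[e-e\psi/N-g\big].$$
Since $e\psi/N\ge e/N-g$, the last expression is at most $e-e/N$.

**Lower bound.** Draw a budget $\tau$ uniformly from $[0,e/N]$. Consider the policy that proposes uniform actions, and plays them as long as the accumulated regret, including that of the proposed action, is at most $\tau$. At the first violation it switches permanently to actions maximizing $Q_t[L]$, which incur no regret. This policy has
$$\mathbb E_\pi g\le\mathbb E\tau=e/(2N).$$

Couple it with a path $\omega\sim\mu_b^x$ independent of $\tau$. The two paths coincide whenever $g(\omega)\le\tau$, and this event has conditional probability $\psi(\omega)$. Since $\Delta\ge0$, we get $\mathbb E_\pi\Delta\ge\mathcal C(x)$. Substitution into (10) completes the proof. ∎

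### A.3 Proof of Proposition 3

For (i), estimate each $f_i$ at accuracy $\varepsilon/(\kappa\sqrt l)$. The largest squared error is at most the sum of the squared errors.

For (ii), let $J=\lceil\log_2(2/\varepsilon)\rceil$. Set $\hat f_0=0$, and let $\hat f_j$ estimate $f$ at accuracy $2^{-j}$. Using the same $Z$ in both terms, define
$$Y_j=w(Z)\big(\hat f_j(Z)-\hat f_{j-1}(Z)\big).$$
Then $\mathbb EY_j^2\le9d\,4^{-j}$. Put
$$\sigma=1-2^{-\beta/2}\ge\beta/4,\qquad
\pi_j=\sigma2^{-\beta(J-j)/2},\qquad
l_j=\Big\lceil\frac{12d\,4^{-j}}{\varepsilon^2\pi_j}\Big\rceil .$$
For each $1\le j\le J$, average $l_j$ copies of $Y_j$, with all copies independent. Return the sum of these averages.

The expectations telescope, so the bias is at most $2^{-J}\le\varepsilon/2$. Since $\sum_j\pi_j\le1$, the variance is at most $3\varepsilon^2/4$.

The quantity inside each ceiling is at least $3/4$, so rounding at most doubles it. One copy of $Y_j$ costs at most $3c2^{pj}$. Using $2^J\le4/\varepsilon$, the total cost is at most
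$$72cd\,\varepsilon^{-2}\sum_{j=1}^J\frac{2^{\beta j}}{\pi_j}
\le72cd\,\varepsilon^{-2}\frac{2^{\beta J}}{\sigma^2}
\le4608\,cd\,\beta^{-2}\varepsilon^{-p}.\qquad∎$$

We also use the following consequence of the Markov and Hoeffding inequalities. The median of $n_0$ independent estimates at accuracy $\lambda/2$ has error greater than $\lambda$ with probability at most $\exp(-n_0/8)$.

### A.4 Proof of Theorem 1

The correction (4) is accurate with high probability at each fixed $x$, but need not be accurate everywhere. We therefore analyze an auxiliary algorithm whose corrections are always accurate. We then show that the two algorithms usually coincide.

**Step 1: A guarded algorithm.** Proceed backward over the blocks. Let $\mathcal C_b^k$ be (6) with $(L,U,e)=(L_{b+1}^k,U_{b+1},e_k)$. Let $\chi_b^k(x)$ be the offset of smallest absolute value for which
$$\big|\hat{\mathcal C}_b^k(x)+\chi_b^k(x)-\mathcal C_b^k(x)\big|\le\frac{e_k}{8N}. \tag{11}$$
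The guarded algorithm receives this offset for free. It adds the offset to (5) and to every estimate of (5). Until Step 4, all notation refers to the guarded algorithm.

We claim that, at every state and for all $0\le k\le H$,
$$0\le L_b^k\le U_b\le L_b^k+e_k,\qquad
0\le V^*_{t_b}-U_b\le(n-1-b)e_H. \tag{12}$$
For $b=n-1$, this holds because $L_b^k=V_{t_b}^*$ for $k\ge1$, and $e_0=1$.

Assume (12) at $b+1$. Combining Proposition 2 with (5) and (11) gives
$$0\le F_bU_{b+1}-Q_b^{k+1}
\le\Big(1-\frac1N+\frac1{8N}+\frac5{8N}\Big)e_k=e_{k+1}. \tag{13}$$
Let $Z_b=\max_aF_bU_{b+1}$. By the induction hypothesis, $Z_b\in[0,1]$ and
$$0\le V^*_{t_b}-Z_b\le(n-2-b)e_H .$$
By (13), we have $L_b^k\le Z_b\le L_b^k+e_k$ for $k\ge1$, and this also holds for $k=0$. Taking the maximum of the lower bounds gives
$$L_b^k\le U_b\le Z_b\le L_b^k+e_k .$$
This proves (12). Together with (13), it also gives
$$0\le Q_{t_b}^*-Q_b^H\le(n-1-b)e_H. \tag{14}$$

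**Step 2: Estimators and cost.** Use Proposition 3 with $p=3$ and $w=1$, counting a resampling draw as one unit. Suppose that $L_{b+1}^k$ has a $(c_k,3)$-estimator, where $c_0=1$.

Apply rule (ii) to each transition in block $b$, and rule (i) to each maximum. All integrands lie in $[0,1]$ by (12). This gives estimators for every $Q_t[L_{b+1}^k]$ and $V_t[L_{b+1}^k]$ in the block, with constant at most $(4608K^{5/2})^mc_k$.

The integrand in (4) lies in $[0,1]$ and depends on $2(m-1)$ of these values. Since $\hat\Delta_{b+1}^k\le e_k$, it is $2mN$-Lipschitz in them. Apply rule (i) to this integrand, rule (ii) to the resampling draw, and rule (i) to (5) and to the maximum over actions in (3).

Since $K\ge2$, the resulting estimators of $Q_b^{k+1}$ and $L_b^{k+1}$ have constant at most $Bc_k$, for some $B=K^{O(m)}$. The last block needs no correction and obeys the same bound. We may therefore take $c_k=B^k$. Algorithm 1 uses these same procedures with all offsets set to zero.

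Let
$$S=nHKB^H(2/\lambda)^3\le TK^{O(mH)} .$$
The total cost is at most $Cn_0S$ units. This also bounds the number of points at which a correction is estimated. Each resampling draw makes $C$ bridge calls.

**Step 3: The offset vanishes at a fixed point.** Let $\Omega_b$ contain the nodes of layer $b$ and all random numbers used by calls launched from those nodes. The collections $\Omega_b$ are independent. The functions at block $b$ are determined by $\Omega_{b+1},\dots,\Omega_{n-1}$.

Set $C=\lceil2^{13}DN^2n_0\rceil$ and $\zeta=\exp(-n_0/8)$. Choose the smallest odd $n_0$ such that
$$129\,NCn_0S\zeta\le\delta. \tag{15}$$
Then $n_0=O(\Lambda)$ and $HK\zeta\le1/(32N)$.

Fix $b\le n-2$, $k<H$ and $x$, and condition on $\Omega_{b+2},\dots,\Omega_{n-1}$. The nodes $Y_j$ of layer $b+1$, together with their stored residuals, are now independent and identically distributed. The median bound gives
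$$\mathbb E\Big[\big|\hat\Delta_{b+1}^k(Y_j)-(U_{b+1}-L_{b+1}^k)(Y_j)\big|\;\Big|\;Y_j\Big]
\le2\lambda+e_kHK\zeta\le\frac{e_k}{16N}. \tag{16}$$

Call the bridge independently for each node, and normalize the weights so that $\mathbb Ew_j=1$. Let $h_j\in[0,1]$ be the integrand of (4) for path $j$, divided by $e_k$. Put $\bar h=\mathbb E[w_jh_j]$. Given $Y_j$, the bridge output is independent of the stored residual. Thus (2) and (16) imply
$$\big|\bar h-\mathcal C_b^k(x)/e_k\big|\le\frac3{32N}. \tag{17}$$

Let $\eta=1/(64N)$. For either choice of sign, the variable $W_j=w_j(\pm(h_j-\bar h)-\eta)$ satisfies
$$\mathbb EW_j=-\eta,\qquad |W_j|\le2D,\qquad \mathbb EW_j^2\le4D .$$
Use $\exp(u)\le1+u+u^2$ for $|u|\le1$, with $u=\eta W_j/(8D)$. This gives
$$\Pr\Big(\sum_jW_j\ge0\Big)\le\exp\Big(-\frac{C\eta^2}{16D}\Big)\le\zeta .$$
Hence, except with probability $2\zeta$, the weights have positive sum and the ratio $\sum_jw_jh_j/\sum_jw_j$ is within $\eta$ of $\bar h$.

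The expectation of this ratio given the stored layer is $\hat{\mathcal C}_b^k(x)/e_k$. By Markov's inequality, its conditional failure probability exceeds $\eta$ with probability at most $2\zeta/\eta$. Outside that event,
$$\big|\hat{\mathcal C}_b^k(x)/e_k-\bar h\big|\le2\eta=\frac1{32N}.$$
Combining this with (17), we obtain
$$\Pr\big(\chi_b^k(x)\ne0\big)\le128N\zeta. \tag{18}$$

**Step 4: Removing the guard.** No estimated value affects which states are sampled. A point at which a block-$b$ correction is requested is generated by simulator calls and by bridges to layers of index at most $b$. It is therefore determined by $\Omega_0,\dots,\Omega_b$, and is independent of the function $\chi_b^k$.

Thus (18) applies to each of the at most $Cn_0S$ requests. There are also at most $CS$ node medians, each of which fails with probability at most $\zeta$. By (15), with probability at least $1-\delta$, every requested offset vanishes and every median has error at most $\lambda$.

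On this event, Algorithm 1 and the guarded algorithm perform identical computations when given the same random numbers. Equation (14) and $\lambda\le e_H$ now give (8). Maximizing action values with error at most $\alpha_0$ loses at most $2\alpha_0$. The cost bounds follow from Step 2. ∎

### A.5 Proof of Corollary 1

The choice of $H$ gives $e_H\le1/X$, so $2\alpha_0\le2T/X$. This is a loss of at most $\epsilon$ in the original units. Moreover, $T\le X$ and $K^{O(mH)}=X^{O(mN\log K)}$. Substitute these bounds into Theorem 1. ∎

### A.6 Proof of Theorem 2

We hide a few state types among many state names, a device also used by Krishnamurthy et al. [2016]. Here the types must additionally have identical open-loop laws, and must remain hard to distinguish using conditioned paths.

Let $j=\lfloor N/16\rfloor\ge2$ and
$$h=\left\lfloor\min\Big\{\frac T{2m}-1,\ \frac j2\log\frac{R_{\max}T}{8\epsilon}\Big\}\right\rfloor .$$
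If $h<1$, the right side of (9) is below one. Otherwise, it suffices to prove $\mathcal Q\ge3^h/2$, because $j/2\ge N/64$.

**The instances.** Call an element of $\mathcal A^{m-1}$ a *word*, and a set of words a *pattern*. Define two laws on patterns:

- Under $\mathcal D_1$, the pattern is a uniformly chosen singleton.
- Under $\mathcal D_0$, it is a uniformly chosen $j$-set with probability $1/j$, and is empty otherwise.

Each word belongs to the pattern with probability $1/N$ under both laws.

Let $\nu$ be a large multiple of $Nj\binom Nj$. At time $\ell m$, for $1\le\ell\le h+1$, there are $\nu$ *ordinary states of level $\ell$*. Each has a hidden bit $\sigma(s)$. All level-1 bits equal a parameter $\theta\in\{0,1\}$. At each later level, a uniformly random set of exactly $\nu/N$ states has bit one.

Every ordinary state $s$ of level at most $h$ owns $\nu$ *trees*. Their patterns occur in exactly the proportions $\mathcal D_{\sigma(s)}$, in uniformly random order. Any action at $s$ leads to a uniformly chosen tree of $s$. The state then records the actions taken until they form a word $u$. On the last of these actions, it moves to a uniform state of the next level whose bit is $\mathbf 1\{u\in\text{pattern}\}$.

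There are also two absorbing states, Win and Lose. A state of level $h+1$ moves to Win if its bit is one, and to Lose otherwise. Every transition at a time $t\ge(h+1)m$ whose successor is Win earns $R_{\max}$. All other rewards are zero.

The optimal winning probability is one from every ordinary state with bit one. From a state with bit zero, the optimal losing probability is $1-1/j$ times that from a bit-zero state at the next level. At level 1, it is therefore $\Delta=(1-1/j)^h$.

At the root, one action waits and then enters a uniform level-1 state at time $m$. Every other action moves to Win with probability $1-\Delta/2$, and to Lose otherwise. The first action is optimal exactly when $\theta=1$. A wrong choice loses at least
$$\frac{R_{\max}T}4\,\Delta\ge\frac{R_{\max}T}4\exp(-2h/j)\ge2\epsilon .$$
The planner must therefore identify $\theta$ with probability at least $3/4$.

From any ordinary state of level at most $h$, every fixed action sequence leads to a uniform state of the next level. Let each proposal give mass $1/3$ to Win, $1/3$ to Lose, and $1/3$ to a uniform ordinary state. After level $h+1$, use the uniform law on Win and Lose. All required densities are then at most $3$.

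**An ideal experiment.** The planner and its oracles mention only $O(\mathcal Q)$ ordinary states and trees. Expose each bit or pattern when it is first mentioned, and let $\nu\to\infty$ with all other parameters fixed.

The probability that a randomly returned name has appeared before tends to zero. Sampling bits and patterns without replacement converges in total variation to independent sampling. Up to an error that tends to zero, the oracles therefore return fresh uniform names, with the following hidden variables:

- A tree of $s$ returned by the simulator, or first named by the planner, has a pattern drawn from $\mathcal D_{\sigma(s)}$.
- A tree returned by a conditioned query with word $u$ and endpoint $y$ has that law conditioned on $\mathbf 1\{u\in\text{pattern}\}=\sigma(y)$. We call $(u,y)$ its *anchor*.
- A state reached from a tree by a word $u'$ has bit $\mathbf 1\{u'\in\text{pattern}\}$.
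- Any other new ordinary state of level at least two has an independent Bernoulli$(1/N)$ bit.

In this experiment, only calls that start at level $h+1$ have answers depending on hidden variables. Each such call needs just the bit of its starting state.

**Evaluating bits on demand.** Give each tree an independent secret set $Z$, chosen uniformly among the $j$-sets of its non-anchor words. If the tree has no anchor, all words are eligible.

Given the bits of the owner and of the anchor state, the non-anchor part of the pattern has at most $j$ elements. Its law is invariant under permutations of the non-anchor words. We may therefore generate it by drawing its size and then choosing a uniform subset of $Z$ of that size.

To evaluate the bit of a state reached from a tree by a word $u'$, proceed as follows.

1. If $u'$ is the anchor word, forward the request to the anchor state.
2. Otherwise, if the tree has already been opened, read its pattern.
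3. Otherwise, count the request as a *probe*. If $u'\in Z$, or if this is the tree's $\lfloor N/2\rfloor$-th probe, *open* the tree: request the bits of its owner and of its anchor state, if any, and generate and read its pattern. If neither condition holds, answer zero.

Every recursive request concerns an earlier object, so the procedure terminates. It reproduces the ideal experiment exactly.

Before a tree is opened, the history reveals only that its previously probed words lie outside $Z$. At least $N/2$ eligible words remain. A probe therefore hits $Z$ with conditional probability at most $2j/N\le1/8$. Openings forced by the probe count number at most $1/16$ of all probes. Thus, at each level, the expected number of openings is at most a quarter of the expected number of probes.

Let $O_\ell$ be the number of opened trees owned by level-$\ell$ states, and put $O_{h+1}=\mathcal Q$. These counts are bounded. Forwarding does not multiply requests. Each probe of a level-$\ell$ tree comes from one of the at most $O_{\ell+1}$ owner or planner requests, or from one of the at most $O_\ell$ anchor requests. Hence
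$$\mathbb EO_\ell\le\tfrac14\big(\mathbb EO_{\ell+1}+\mathbb EO_\ell\big),
\qquad\text{so}\qquad
\mathbb EO_1\le3^{-h}\mathcal Q .$$

The parameter $\theta$ is consulted only when a level-1 tree is opened. The two ideal transcript laws are therefore within total variation distance $3^{-h}\mathcal Q$. Identifying $\theta$ with probability $3/4$ requires distance at least $1/2$. Letting $\nu\to\infty$ gives $\mathcal Q\ge3^h/2$. ∎

### A.7 Proof of Theorem 3

Let $I=\lceil\log_2X\rceil$ and $p=2+1/I$, so that $2^{pI}\le8X^2$.

**The planner.** Set $U_n=0$, and define the following functions backward over the blocks.

For each $1\le i\le I$, let $\hat Q_b^i(x)$ be the median of $n_0$ independent estimates of $F_bU_{b+1}(x)$ at accuracy $2^{-i-1}$. Construct these estimates by alternating the two rules of Proposition 3, using labels and weights for the transitions.

Draw the required forest of labels once for each pair $(b,i)$. Use the same forest for every starting pair $x$. At each inner maximum, also use the same labels for every action, as rule (i) permits.

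Let $\hat U_b^i$ be $\max_a\hat Q_b^i$, clipped to $[0,1-t_b/T]$, and define $U_b=\hat U_b^I$. When a leaf requests $U_{b+1}(y)$ at accuracy $\varepsilon$, answer with $\hat U_{b+1}^i(y)$, where
$$i=\min\{I,\lceil\log_2(2/\varepsilon)\rceil\}.$$
At time $T$, answer zero. Compute answers only on demand, and store them for reuse. Finally, return an action maximizing $\hat Q_0^I(s_0,\cdot)$.

**Cost.** Charge one unit for each label and $\varepsilon^{-p}$ for each leaf request, counting shared labels and leaves only once. Each transition multiplies the estimator constant by $4608dI^2$. Each of the at most $m-1$ inner maxima multiplies it by $K^{p/2}\le K^{3/2}$. The forest for $(b,i)$ therefore has total charge at most $W2^{pi}$, where
$$W=8n_0(4608dI^2)^mN^{3/2}.$$
All forests of one block together have charge $O(WX^2)$.

Running forest $i$ from one state, for all actions, takes $O(K^mW2^{pi})$ operations, apart from computing the stored answers it requests.

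A leaf fixes the block's label sequence. By Assumption 2, it produces at most $M$ distinct end states over all runs. If its accuracy is $\varepsilon$, each of these states needs one run at a level with $2^i\le4/\varepsilon$. That run takes $O(K^mW\varepsilon^{-p})$ operations.

Summing over leaves and blocks gives
$$O(nWX^2)\text{ labels}
\qquad\text{and}\qquad
O(nMK^mW^2X^2)\text{ operations}, \tag{19}$$
up to a logarithmic factor for retrieving stored answers.

**Accuracy.** As in Appendix A.4, consider a guarded planner. It projects each $\hat Q_b^i(x)$ onto the interval of radius $2^{-i}$ around $F_bU_{b+1}(x)$.

A leaf answer of this planner is exact if $i=I$. Otherwise its error is at most $2^{-i}+2^{-I}\le\varepsilon$. Proposition 3 therefore applies, conditionally on the forests of later blocks. At any fixed $x$, the projection is active with probability at most $\exp(-n_0/8)$.

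The states requested at block $b$ depend only on earlier forests, and their number is bounded by the operation count in (19). With
$$n_0=O\big(m\log(XKMd/\delta)\big),$$
a union bound shows that no requested projection is active, except with probability $\delta$. The guarded and actual planners then coincide.

For the guarded planner, nonexpansiveness of $F_b$, maximization and clipping gives
$$\|U_b-V_{t_b}^*\|_\infty
\le\|\hat Q_b^I-Q_{t_b}^*\|_\infty
\le2^{-I}+\|U_{b+1}-V_{t_{b+1}}^*\|_\infty .$$
Its root action consequently loses at most $2n2^{-I}\le2T/X$, and is $\epsilon$-optimal. Substituting the definitions of $W$ and $X$ into (19) proves the theorem. ∎
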